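# The Worst-Case Cost of Sequential Encoding in Private Variable-Length Coding of General Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user requests $K$ files of $F$ bits, one at a time, and the public transcript must be independent of a private attribute $X$. Zamani, Oechtering, Gündüz and Skoglund bounded the optimal average length from below by the largest conditional entropy $h$ of the requested files. We determine how far the optimum can be from this bound, and from the optimum of an offline encoder. For fixed $K\ge2$, unrestricted key size and $F\to\infty$, the largest ratio of the sequential to the offline optimum over all finite sources is
$$\frac{1+o(1)}{((K-1)!)^2}\left(\frac{\ln F}{\ln\ln F}\right)^{K-1}.$$
This stays true if the sequential encoder may read the whole database. For an encoder that reads only the requested files, the largest ratio to $h+\log|\mathcal X|$ is asymptotically $(\ln F)/K$ times as large. With a key of size $|\mathcal X|$, such an encoder may need $(K-1)F-O(\log F)$ bits where $O(\log F)$ bits suffice offline. Finally, for this key size and a known order of demands, we find the worst-case length under an entropy constraint $h\le\eta$, where $K\log F\ll\eta\le F$. Apart from the $\log|\mathcal X|$ bits spent on $X$, it is asymptotically $F$ times a sum of Poisson probabilities.

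## I. Introduction

We study the delivery problem of [1]. A database holds files $Y_1,\dots,Y_N$ that are correlated with a private attribute $X$. In slot $i$ a user names a file, and the encoder answers at once over a public link. The user decodes with the help of a shared key. An adversary who records all $K$ answers must learn nothing about $X$. The aim is to minimize the average total length under the worst demands.

Compression under this privacy constraint was introduced by Shkel, Blum and Poor [2]; see also [3]. Their two-part code sends $X$ under a one-time pad, followed by a functional representation of the data. Minimizing the entropy of that representation is the minimum-entropy coupling problem, whose value is known within an additive constant [4]–[7]. Improved single-message private codes are given in [8], [9]. Leakage through message lengths is studied in [10] for memoryless sources and in [11] for padded web objects. A different causal coupling problem, in which one seed simulates a memoryless channel, is considered in [12].

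In [1], the two-part code is extended to a sequential encoder by applying the functional representation lemma once per slot. The converse there is $\max_xH(Y_{d_1},\dots,Y_{d_K}|X=x)$. This bound and the information-spectrum bounds of [6], [7] make no use of the order in which the demands arrive. They therefore cannot show that sequential encoding costs anything.

We show that the cost is an unbounded factor already for two demands, and we find its worst-case growth, including the leading constant. The cause is as follows. Suppose the second file is rarely long, and that whenever it is, the first file has a length that depends on $X$. An offline encoder can use one rare long message for all values of $X$. A sequential encoder has already disclosed the length of its first message. It must either pad that message heavily, or allow a long second message after each possible first length. Our main contribution is a converse that quantifies this choice over $K$ slots, together with a padding scheme that meets it.

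## II. System Model and Problem Formulation

A *source* $P$ is a joint law of $X\in\mathcal X$ and $Y_1,\dots,Y_N\in\{0,1\}^F$. Here $N\ge K$ and $|\mathcal X|$ are finite but otherwise arbitrary, $X$ has full support, and not all files are constant. The key $W$ is uniform on $[T]=\{1,\dots,T\}$, and the encoder has private randomness $\Theta$. The key, $\Theta$ and the source are independent. We write $\log$ for $\log_2$ and $z^i$ for $(z_1,\dots,z_i)$.

A demand vector $d\in[N]^K$ has distinct entries, and $Y_d=(Y_{d_1},\dots,Y_{d_K})$. In slot $i$ the encoder sends a binary string $C_i$ that is a function of $(X,W,\Theta,d^i,Y_{d_1},\dots,Y_{d_i})$. We require:

1. Given $(d^i,C^{i-1})$, the possible values of $C_i$ form a prefix-free set.
2. $Y_{d_i}$ is almost surely a function of $(W,d^i,C^i)$.
3. $I(C^K;X)=0$ for every $d$.

The length of a code is $\max_{d,w}\mathbb E[\sum_i|C_i|\mid W=w]$, and $\mathbb L(P,T)$ is its infimum over codes.

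We compare this with two stronger encoders. For $\mathbb L^{\rm db}(P,T)$, each $C_i$ may depend on the whole database, but not on future demands. For $\mathbb L^{\rm off}(P,T)$, the encoder also knows $d$ and sends one prefix-free message. Thus $\mathbb L^{\rm off}\le\mathbb L^{\rm db}\le\mathbb L$. When $T$ is omitted, we take the infimum over all key sizes.

The converse of [1] reads
$$\mathbb L(P)\ge h(P):=\max_{d,x}H(Y_d|X=x).$$
Throughout, we put
$$\lambda=\ln F,\qquad g=\ln\lambda,\qquad \rho=\frac{(\lambda/g)^{K-1}}{((K-1)!)^2}.$$

**Remark 1.** Except in Section III-A and Appendix B, $K\ge2$ is fixed and $F\to\infty$. All error terms are uniform over sources.

## III. Main Results

We first recall two results on functional representations. For a random variable $A\ge0$ let
$$\|A\|=\int_0^\infty\max_x\mathbb P(A>t|X=x)\,dt.$$
The union bound gives, for $0<\theta<1$,
$$\|A+A'\|\le\frac{\|A\|}{\theta}+\frac{\|A'\|}{1-\theta},\qquad \Big\|\sum_{j=1}^kA_j\Big\|\le k\sum_{j=1}^k\|A_j\|.\tag{1}$$
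Let $\imath(y|x)=-\log P(y|x)$.

**Lemma 1** ([6, Theorem 4.2], in the integral form of [7]). *For finite random variables $X,Y$ there is a $U$ independent of $X$ with $H(Y|X,U)=0$ and $H(U)\le\|\imath(Y|X)\|+(1+\log e)/2$.*

With the two-part code of [2], as in [9], this gives
$$\mathbb L^{\rm off}(P,|\mathcal X|)\le\log|\mathcal X|+4+\max_d\|\imath(Y_d|X)\|.\tag{2}$$

**Lemma 2** ([5, Theorem 8], applied to a uniform law). *Let $U$ consist of $R$ uniform bits and an independent integer that equals $j\ge1$ with probability $2^{-j}$. Every law on at most $2^R$ points is the law of a function of $U$.*

With the integer written in unary, $U$ takes $R+2$ bits on average.

The next lemma is our coding scheme. It rounds the early message lengths coarsely, so that the adversary can see only a few length histories. For integers $B_1,\dots,B_{K-1}\in[2,F]$, let $\nu_i(t)$ be the number of $k\in\mathbb Z_{\ge0}^i$ with $\prod_{j\le i}B_j^{k_j}\le t$, and let $\nu_0=1$. Comparing volumes gives
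$$\nu_i(t)\le\frac{\big(\ln t+\sum_{j\le i}\ln B_j\big)^i}{i!\,\prod_{j\le i}\ln B_j},\qquad t\ge1.\tag{3}$$

**Lemma 3.** *For each $n$, let $\sigma_n$ map the support of $Y_n$ injectively to strings of length at most $F$. Put $Z_n(t)=\max_x\mathbb P(|\sigma_n(Y_n)|>t|X=x)$. There is a code with $|C_i|\le R_i+2\log R_i+2$, where the $R_i$ are positive integer random variables independent of the key, and*
$$\sum_{i=1}^K\mathbb ER_i\le K+K\sum_{i<K}B_i\,\nu_{i-1}(F^2)\int_0^FZ_{d_i}(t)\,dt+\int_1^F\nu_{K-1}(t)Z_{d_K}(t)\,dt.\tag{4}$$

*Proof.* Let $R_0=1$ and $\ell_i=|\sigma_{d_i}(Y_{d_i})|$. Suppose inductively that $R^{i-1}$ is independent of $X$. For each possible history $r$, the function
$$t\mapsto\max_x\mathbb P(\ell_i>t\mid X=x,R^{i-1}=r)$$
is the tail of a law on $\{0,\dots,F\}$. This law stochastically dominates each of the conditional laws of $\ell_i$. The encoder can therefore draw $Q_i\ge\ell_i$ that has this law given $(X,R^{i-1})=(x,r)$, for every $x$. Doing so requires only $d^i$, $x$, $r$ and $\ell_i$. Since $\mathbb P(R^{i-1}=r|X=x)$ does not depend on $x$,
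$$\mathbb P(R^{i-1}=r,Q_i>t)=\max_x\mathbb P(R^{i-1}=r,\ell_i>t|X=x)\le Z_{d_i}(t).\tag{5}$$

For $i<K$, let $R_i$ be the least number of the form $R_{i-1}B_i^k$, $k\ge0$, that is at least $Q_i$. Let $R_K=\max\{R_{K-1},Q_K\}$. Then $R^i$ is independent of $X$, and $\ell_i\le R_i\le F^2$.

The message $C_i$ starts with the Elias gamma code of $R_i$. It continues with $\sigma_{d_i}(Y_{d_i})$, extended by $10\cdots0$ to $R_i+1$ bits and added modulo two to unused key bits. Given $(X,R^K)$, the encrypted strings are independent and uniform. The code is thus prefix-free, lossless and private.

It remains to bound the lengths. We have
$$\sum_iR_i\le KR_{K-1}+(Q_K-R_{K-1})_+,\qquad R_{K-1}\le1+\sum_{i<K}B_iQ_i.$$
There are at most $\nu_{i-1}(F^2)$ histories before slot $i$, so (5) gives $\mathbb EQ_i\le\nu_{i-1}(F^2)\int Z_{d_i}$. It also gives $\mathbb P(R_{K-1}\le t<Q_K)\le\nu_{K-1}(t)Z_{d_K}(t)$. Integrating over $t$ proves (4). ∎

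We can now state the achievability result.

**Theorem 1.** *Fix $K\ge2$ and let the key size be unrestricted. Every source with $F$-bit files and $|\mathcal X|\ge2$ satisfies*
$$\mathbb L(P)\le(1+o(1))\,\rho\;\mathbb L^{\rm off}(P),\tag{6}$$
$$\mathbb L(P)\le(1+o(1))\,\frac{\lambda\rho}{K}\,\big(h(P)+\log|\mathcal X|\big).\tag{7}$$

*Proof.* Take $B_i=\lceil\lambda^{K-i}/g^K\rceil$, so that $\prod_{i<K}\ln B_i\sim(K-1)!\,g^{K-1}$. By (3),
$$B_i\nu_{i-1}(F^2)=o(\rho),\qquad\nu_{K-1}(F)\le(1+o(1))\rho,\qquad\int_1^F\frac{\nu_{K-1}(t)}{t}\,dt\le(1+o(1))\frac{\lambda\rho}K.\tag{8}$$
For fixed $0<\epsilon<1$, Lemma 3 gives $|C_i|\le(1+\epsilon)R_i+O_\epsilon(1)$. Since $\rho\to\infty$, it suffices to bound (4).

Suppose $q$ is positive on the support of $Y_n$ and sums to at most one. List the values $y$ by decreasing $q(y)$, and give the $j$-th value the $j$-th shortest string, whose length is $\lfloor\log j\rfloor$. Then
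$$|\sigma_n(y)|\le\min\{F,-\log q(y)\}.$$

For (7), take $q(y)=|\mathcal X|^{-1}\sum_x\mathbb P(Y_n=y|X=x)$. Given any $x$, the mean of $|\sigma_n(Y_n)|$ is at most $\eta:=h(P)+\log|\mathcal X|$. So $Z_n(t)\le\min\{1,\eta/t\}$ and $\int_0^FZ_n\le1+\eta\lambda$. As $\eta\ge1$, (4) and (8) give (7).

For (6), take an offline code of length $L$. We have $L\ge1$ because some file is not constant. Let $C$ be the message of this code for a demand vector containing $n$. Let $\ell(y,w)$ be the least length of a possible message from which file $n$ is decoded as $y$ under key $w$, or $\infty$ if there is none. Put $q(y)=\mathbb E\,2^{-\ell(y,W)}$, which sums to at most one by Kraft's inequality.

If $|\sigma_n(y)|>t$, then $q(y)<2^{-t}$, and Markov's inequality gives $\mathbb P(\ell(y,W)\le(1-\epsilon)t)\le2^{-\epsilon t}$. Now $|C|\ge\ell(Y_n,W)$, the key is independent of the source, and $C$ is independent of $X$. Hence
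$$Z_n(t)\le\mathbb P(|C|>(1-\epsilon)t)+2^{-\epsilon t}.$$
Using $\nu_{K-1}(t)\le(1+\log t)^{K-1}$ for the second term, we obtain
$$\int_0^FZ_n=O_\epsilon(L),\qquad\int_1^F\nu_{K-1}Z_n\le\frac{\nu_{K-1}(F)L}{1-\epsilon}+O_\epsilon(1).$$
Insert these in (4), use (8), and let $\epsilon\to0$ after $F\to\infty$. ∎

We turn to the converse. In the next lemma, $S_i$ plays the role of the number of bits sent up to slot $i$, and $E_i$ is a rare event on which the $i$-th requested file contains $a_i$ random bits.

**Lemma 4.** *For $i\in[K]$, let $\omega_i>0$ and let $\mathcal A_i$ be a finite geometric progression of positive numbers with ratio $B_i>1$. Let $\mathcal P\subseteq\prod_i\mathcal A_i$, and let $\mu$ be the law of a vector $0\le S_1\le\dots\le S_K$. Suppose that for each $a\in\mathcal P$ there is a probability space, with measure $\mathbb P_a$, carrying $S\sim\mu$ and events $E_1\supseteq\dots\supseteq E_K$ such that for all $i$:*

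- *(i) $\mathbb P_a(E_i)=\omega_i/a_i$;*
- *(ii) $S^i$ has the same law given $E_i$ as given $E_K$;*
- *(iii) $\mathbb P_a(S_i<a_i|E_i)\le\epsilon$.*

*Then*
$$\mathbb ES_K\ge\frac{(1-K\epsilon)(1-1/B_K)\,\omega_K|\mathcal P|}{1+\Delta},\qquad\Delta=\sum_{i<K}\frac{\omega_K\prod_{j>i}|\mathcal A_j|}{\omega_i(B_i-1)}.$$

*Proof.* Let $D_i(a)$ be the event that $a_j\le S_j<B_ja_j$ for all $j<i$. These events are disjoint for different prefixes $a^{i-1}$. Put
$$\delta_i(a)=\mathbb P_a(D_i(a),S_i\ge B_ia_i|E_K)\quad(i<K),\qquad\delta_K(a)=\mathbb P_a(D_K(a),S_K\ge a_K|E_K).$$
By (ii) and (iii), given $E_K$, all the inequalities $S_j\ge a_j$ hold with probability at least $1-K\epsilon$. Splitting according to the first $i<K$, if any, with $S_i\ge B_ia_i$ gives
$$\sum_{i=1}^K\delta_i(a)\ge1-K\epsilon.\tag{9}$$

Fix $i<K$. The intervals $(a_i,B_ia_i]$, $a_i\in\mathcal A_i$, are disjoint. So, summing over distinct prefixes,
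$$S_K\ge S_i\ge\sum_{a^i}(B_i-1)a_i\,\mathbf 1\{D_i(a),S_i\ge B_ia_i\}.$$
By (i) and (ii), the event in this sum has $\mu$-probability at least $\omega_i\delta_i(a)/a_i$ for every extension $a\in\mathcal P$ of $a^i$. There are at most $\prod_{j>i}|\mathcal A_j|$ extensions. Hence
$$\sum_{a\in\mathcal P}\delta_i(a)\le\frac{\prod_{j>i}|\mathcal A_j|}{\omega_i(B_i-1)}\,\mathbb ES_K.$$
The same argument with the intervals $(a_K/B_K,a_K]$ gives
$$\sum_{a\in\mathcal P}\delta_K(a)\le\frac{\mathbb ES_K}{\omega_K(1-1/B_K)}.$$
Summing (9) over $\mathcal P$ finishes the proof. ∎

**Theorem 2.** *Fix $K\ge2$. For every large $F$ there are sources $P$ and $P'$ with $F$-bit files such that, for every key size $T$,*
$$\mathbb L^{\rm db}(P,T)\ge(1-o(1))\,\rho\;\mathbb L^{\rm off}(P,|\mathcal X|),\tag{10}$$
$$\mathbb L(P',T)\ge(1-o(1))\,\frac{\lambda\rho}K\,\big(h(P')+\log|\mathcal X'|\big).\tag{11}$$
*For $P$, both $N$ and $|\mathcal X|$ are polynomial in $F$. For $P'$, we have $N=K$, and the private alphabet $\mathcal X'$ has size polylogarithmic in $F$.*

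*Sketch of proof.* Full details are in Appendix A. The attribute selects a pattern $a$ of file lengths, and the files take these lengths on nested rare events. With $B_i=\lambda^{K-i+o(1)}$ we get $\Delta\to0$ in Lemma 4, so each pattern is paid for separately.

For (10), the files form a tree and the demands follow a random path, so reading the database does not help to predict the next length. The leaves are indexed by lines over a finite field. Two lines meet at most once, and this makes $K$ leaves cost asymptotically no more offline than a single leaf. ∎

Theorems 1 and 2 together give, over sources with $F$-bit files and $|\mathcal X|\ge2$,
$$\sup_P\frac{\mathbb L(P)}{\mathbb L^{\rm off}(P)}\sim\sup_P\frac{\mathbb L^{\rm db}(P)}{\mathbb L^{\rm off}(P)}\sim\frac1{((K-1)!)^2}\Big(\frac{\ln F}{\ln\ln F}\Big)^{K-1},$$
$$\sup_P\frac{\mathbb L(P)}{h(P)+\log|\mathcal X|}\sim\frac{(\ln F)^K}{K!\,(K-1)!\,(\ln\ln F)^{K-1}}.$$

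**Remark 2.** The proof of Theorem 2 uses only that $(|C_1|,\dots,|C_K|)$ is independent of $X$. It therefore also applies when the adversary sees nothing but message lengths.

The scheme of Theorem 1 uses a long key, whereas that of [1] has $T=|\mathcal X|$. We next show that Theorem 1 fails for this key size.

**Lemma 5.** *If $T=|\mathcal X|$ and $X$ is a function of $Y_{d_1}$, then in every code $Y_{d_i}$ is almost surely a function of $(X,d^i,C^i)$.*

*Proof.* By privacy, each possible value $c$ of $C_1$ occurs with every $x$. The map sending $w$ to the value of $X$ decoded from $(w,d_1,c)$ is therefore onto, and so it is a bijection. Thus $(X,d_1,C_1)$ determines $W$. ∎

**Example 1.** Let $b=\lceil\log F\rceil$ and let $\mathbb F$ be the field with $2^{2b}$ elements, written as bit strings. Let $X\in\mathbb F$ and $V\in\{0,1\}^b$ be independent and uniform. File $(u,v)\in\mathbb F^2$ consists of $X$, $V$ and $F-3b$ further bits. These are fresh uniform bits if $uX+v$ begins with $V$, and zeros otherwise. We claim that
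$$\mathbb L^{\rm off}(P,|\mathcal X|)\le3b+K^2+4,\qquad\mathbb L(P,|\mathcal X|)\ge(K-1)(F-3b-2).\tag{12}$$

Given $X$, each file has fresh bits with probability $2^{-b}\le1/F$. Also, $\imath(Y_d|X)$ is at most $b$ plus the number of fresh bits requested. So (1) and (2) give the first bound.

For the second, fix $d_1$ and a possible value $c$ of $C_1$. By Lemma 5, $C_1=c$ and $X=x$ force a value $V=V_x(c)$. Say that file $(u,v)$ is *hit* if $ux+v$ begins with $V_x(c)$ for some $x$. For uniform $(u,v)$, these $2^{2b}$ events are pairwise independent and have probability $2^{-b}$. By Chebyshev's inequality, at most a fraction $2^{-b}$ of the files are not hit.

Suppose $i\ge2$ and $d_i$ is hit through $x$. Given $X=x$ and $C_1=c$, this file has $F-3b$ uniform bits that are independent of $C^{i-1}$ and determined by $C^i$. Privacy and the prefix condition then give
$$\mathbb E[|C_i|\mid C_1=c]=\mathbb E[|C_i|\mid C_1=c,X=x]\ge F-3b.$$
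Draw $d_2,\dots,d_K$ uniformly without replacement from the remaining files. Each is hit with probability at least $1-2^{1-b}$, and averaging proves (12).

Applying Lemma 2 in every slot gives $\mathbb L(P,|\mathcal X|)\le\lceil\log|\mathcal X|\rceil+K(F+2)$ for all sources. In this example, therefore, at most about one file can be saved over a code that does not compress at all.

### A. Application: Block-by-block delivery in a known order

In the cache-aided network of [1], the demands are known before delivery starts, and the encoder receives the coded blocks of [14] one at a time. This motivates the case where $N=K$ and only $d=(1,\dots,K)$ must be served. Write $\mathbb L^{\rm fix}(P,T)$ for the optimal length. The obstruction of Example 1 now disappears, and we can determine the worst case for $T=|\mathcal X|$ uniformly in $K$.

**Theorem 3.** *Let $K\ge1$, $F\ge2$ and $\eta$ be integers with $6K\log F\le\eta\le F$. Let $\Pi$ be Poisson with mean $\ln(F/\eta)$. Then, with an absolute implied constant,*
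$$\sup_{P:\,h(P)\le\eta}\Big(\mathbb L^{\rm fix}(P,|\mathcal X|)-\log|\mathcal X|\Big)=\Big(1+O\Big(\frac{K\log F}\eta\Big)\Big)\,F\sum_{i=1}^K\mathbb P(\Pi\le i).$$

*Sketch of proof.* Full details are in Appendix B. The encoder maintains a public upper bound on the conditional entropy of the remaining blocks. By Markov's inequality, it can keep this bound valid by dividing it by a uniform random variable in each slot. The converse uses a source that makes Markov's inequality tight at every threshold in every slot. ∎

For fixed $K$ and $F/\eta\to\infty$, the main term is asymptotic to $\eta\ln^K(F/\eta)/K!$. For growing $K$ there is a threshold. Suppose that $F/\eta\to\infty$, $K\log F=o(\eta)$ and $K/\ln(F/\eta)\to\kappa\in(0,\infty)$. Since $\Pi$ concentrates around its mean, the supremum divided by the raw size $KF$ tends to $(1-1/\kappa)_+$. In the worst case, only about the first $\ln(F/\eta)$ blocks can be compressed.

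The upper bound applies directly to the coded blocks in [1, Theorem 3], with $K$ and $F$ replaced by their number and size. The lower bound concerns arbitrary block laws. We do not claim it for the caching problem, where the placement may also be redesigned.

## Appendix A

### Proof of Theorem 2

A file is *filled to $a$* if it consists of a one, then $\lceil a\rceil$ fresh uniform bits, then zeros. Files that are not filled are all zero.

Given a code, put $S_i=\log F+\sum_{j\le i}|C_j|$. Then $\mathbb ES_K$ is at most $\log F$ plus the length of the code. For given demands, Kraft's inequality shows that at most $2^{a_i}/F$ values of $C^i$ have $S_i<a_i$. Under a given key, each of them decodes to one file value. In both constructions below, file $d_i$ is filled to $a_i$ on $E_i$, with bits independent of the key and the demands. So condition (iii) of Lemma 4 holds with $\epsilon=1/F$.

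We write $p_i=\omega_i/a_i$ and $p_0=1$, and always take
$$\mathcal P=\{a\in\textstyle\prod_i\mathcal A_i:\ p_1\ge\dots\ge p_K\}.$$
To count $\mathcal P$ we use a Riemann-sum estimate. If $\max_j\beta_j=o(z)$, then
$$\#\{k\in\mathbb Z^i:0\le k_1\beta_1\le\dots\le k_i\beta_i\le z\}\sim\frac{z^i}{i!\,\beta_1\cdots\beta_i}.\tag{13}$$

**Proof of (11).** Let $\eta=\lambda^2$ and
$$\omega_i=\eta/g,\quad B_i=g^3\lambda^{K-i}\quad(i<K),\qquad\omega_K=\eta,\quad B_K=1+1/g.$$
Let $\mathcal A_i=\{\omega_iB_i^k:k\ge0,\ B_i^k\le F/(2\eta)\}$. For large $F$ we have $|\mathcal A_i|\le\lambda$ when $i<K$, and $|\mathcal A_K|\le2\lambda g$. Hence $\Delta=O(1/g)$. By (13) and $1-1/B_K\sim\ln B_K$,
$$(1-1/B_K)|\mathcal P|\sim\frac{\lambda^K}{K!\,(K-1)!\,g^{K-1}}=\frac{\lambda\rho}K.$$

Let $N=K$, let $X$ be uniform on $\mathcal X'=\mathcal P$, and let $V$ be an independent uniform variable on $[0,1]$. Given $X=a$, file $i$ is filled to $a_i$ on $E_i=\{V\le p_i\}$. Then
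$$h(P')+\log|\mathcal X'|\le\sum_i(\omega_i+2)+O(g)=(1+o(1))\eta.$$

Take $d=(1,\dots,K)$ and $\mathbb P_a=\mathbb P(\cdot|X=a)$. By privacy, the law of $S$ does not depend on $a$. Condition (i) is clear. Given $E_i$, the first $i$ files are independent of $V$, and hence so is $C^i$. This proves (ii). Lemma 4 gives $\mathbb ES_K\ge(1-o(1))\eta\lambda\rho/K$. As $\log F=o(\eta)$, (11) follows.

**Proof of (10).** *Parameters.* Write $\langle z\rangle$ for the least power of two that is at least $z$. Let $\eta=\langle\lambda^2\rangle$, $m=\langle g\rangle$ and
$$\omega_i=\eta/\langle\lambda\rangle,\quad B_i=\langle g\lambda^{K-i}\rangle\quad(i<K),\qquad\omega_K=\eta/m,\quad B_K=m.$$
Let $M$ be the largest power of two with $\eta Mm^m\le F/2$, so that $\ln M\sim\lambda$. Put
$$\mathcal A_i=\{\omega_iB_i^k:k\ge0,\ B_i^k\le M\}\quad(i<K),\qquad\mathcal A_K=\{\omega_KMm^k:0\le k<m\}.$$
For $i<K$ we have $|\mathcal A_i|=O(\lambda/g)$, so $\Delta=O(1/g)$. The inequality $p_{K-1}\ge p_K$ always holds, so (13) gives $|\mathcal P|\sim m\rho$. Hence
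$$(1-1/B_K)\,\omega_K|\mathcal P|\sim\eta\rho.\tag{14}$$

*The source.* Let $b=\lceil\log F\rceil$ and let $\mathbb F$ be the field with $2^{Kb}$ elements. Write each element as $u=(u_1,\dots,u_K)$, in blocks of $b$ bits. Choose distinct points $t_\alpha\in\mathbb F$ for $\alpha\in\mathcal A_K$. Let $X=(a,s)\in\mathcal P\times\mathbb F$ and $V\in\mathbb F$ be independent and uniform.

Say that $u^i$ *matches* if, for each $j\le i$, the blocks $u_j$ and $V_j$ agree in their first $\log(p_{j-1}/p_j)$ bits. This number of bits is an integer in $[0,b]$. Given $X$, a fixed $u^i$ matches with probability $p_i$. There are two kinds of files:

- For each $i<K$ and each $u^i$ there is an *inner file*, filled to $a_i$ if $u^i$ matches.
- For each $(u,v)\in\mathbb F^2$ there is a *leaf*, filled to $a_K$ if $u$ matches and $ut_{a_K}+v=s$.

*The sequential length.* As in Yao's principle [15], we average over demands. Draw $(u,v)$ uniformly, and request the inner files $u^1,\dots,u^{K-1}$ followed by the leaf $(u,v)$. Let $\mu$ be the resulting law of $S$.

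To define $\mathbb P_a$, draw $(u,v)$ in the same way, set $X=(a,ut_{a_K}+v)$, draw $V$ and the fresh bits independently, and run the code. For each demand vector the transcript has the same law under all values of $X$. So $S\sim\mu$ under $\mathbb P_a$.

Let $E_i$ be the event that $u^i$ matches. Condition (i) holds, and file $d_i$ is filled on $E_i$. Since $v$ is uniform, $X$ is independent of $u$. For $i<K$, the blocks $u_{i+1},\dots,u_K$ are therefore uniform and independent of
$$(X,V,Y_1,\dots,Y_N,W,\Theta,u^i).$$
This tuple determines $E_i$ and $C^i$, even when the encoder reads the whole database. Given the tuple, $E_K$ has probability $\mathbf 1_{E_i}p_K/p_i$. This proves (ii). Lemma 4 and (14) give
$$\mathbb L^{\rm db}(P,T)\ge(1-o(1))\eta\rho.$$

*The offline length.* Fix any $d$. Let $\Sigma'$ and $\Sigma''$ be the numbers of fresh bits in the requested inner files and leaves, respectively. As $V$ has $Kb$ bits,
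$$\imath(Y_d|X)\le Kb+\Sigma'+\Sigma''.$$

The number $A$ of fresh bits in an inner file of level $i$ satisfies
$$\|A\|\le\sum_{\alpha\in\mathcal A_i}\alpha\cdot\frac{\omega_i}\alpha=O(\eta/g).$$
So $\|\Sigma'\|=O(\eta/g)$ by (1).

For the leaves, $\|\Sigma''\|\le\sum_{\alpha\in\mathcal A_K}\|\Sigma''\mathbf 1\{a_K=\alpha\}\|$. Two distinct affine functions agree in at most one point. Hence, for all but $\binom K2$ values of $\alpha$, the requested leaves have distinct values $ut_\alpha+v$. For such $\alpha$, each $x$ allows at most one of them to be filled, and the corresponding term is at most $\omega_K$. Each remaining term is at most $K^2\omega_K$ by (1). Thus
$$\|\Sigma''\|\le(m+K^4)\omega_K=(1+o(1))\eta.$$

Apply (1) to $\Sigma'+\Sigma''$ with $\theta=g^{-1/2}$, and note that $Kb+\log|\mathcal X|=O(\lambda)=o(\eta)$. Then (2) gives $\mathbb L^{\rm off}(P,|\mathcal X|)\le(1+o(1))\eta$, which proves (10). ∎

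## Appendix B

### Proof of Theorem 3

Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$. Put $\Xi_i=1/(V_1\cdots V_i)$ and $\Xi_0=1$. The numbers $\ln\Xi_i$ are the arrival times of a unit Poisson process, so
$$\mathbb E\min\{F,\eta\Xi_i\}=F\,\mathbb P(\eta\Xi_{i+1}>F)=F\,\mathbb P(\Pi\le i).$$
The main term of the theorem is therefore
$$\Phi=\sum_{i=1}^K\mathbb E\min\{F,\eta\Xi_i\}\ge K\eta.$$

**Achievability.** Send $X+W \bmod|\mathcal X|$ at the start of the first message. The key is not used again. Set $R_0=\eta$. We maintain the following invariant for the realized $(x,y^{i-1})$:
$$R_{i-1}=F\quad\text{or}\quad H(Y_i,\dots,Y_K|x,y^{i-1})\le R_{i-1}.$$

If $R_{i-1}<F$, consider
$$\psi(y)=-\log P(y|x,y^{i-1})+H(Y_{i+1},\dots,Y_K|x,y^{i-1},y).$$
The past messages depend on the source only through $(X,Y^{i-1})$. So $\psi(Y_i)$ has mean at most $R_{i-1}$ given the whole past. By Markov's inequality, it is stochastically dominated by $R_{i-1}$ divided by a uniform variable. The encoder can thus draw $V_i$, uniform given the past, with $\psi(Y_i)\le R_{i-1}/V_i$. If $R_{i-1}=F$, it draws $V_i$ independently. In both cases it sets
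$$R_i=\min\{F,\lceil R_{i-1}/V_i\rceil\}.$$
If $R_i<F$, both terms of $\psi(Y_i)$ are at most $R_i$. This preserves the invariant. It also shows that, given $X$, $Y^{i-1}$, the past messages and $R_i$, the block $Y_i$ takes at most $2^{R_i}$ values. The latter is trivial when $R_i=F$.

Apply Lemma 2 to this conditional law, and draw the representing variable $U_i$ from its posterior given $Y_i$. Send $R_i$ in $\lceil\log F\rceil$ bits, followed by $U_i$. The user knows all the conditioning variables and recovers $Y_i$.

Given $X$ and the earlier pairs, the law of $(R_i,U_i)$ depends only on $R_{i-1}$. So $(R^K,U^K)$ is independent of $X$. The encrypted attribute is independent of $(X,R^K,U^K)$, and hence the code is private.

By induction, $R_i\le\min\{F,(\eta+i)\Xi_i\}$. The length is therefore at most
$$\lceil\log|\mathcal X|\rceil+(1+K/\eta)\Phi+K(\log F+3).$$

**Converse.** Put $\delta=K\lceil\log F\rceil+1\le\eta/2$, $F'=F-\delta$ and $\eta'=\eta-\delta$. Let $X$ be uniform on the integer sequences
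$$x=(a_1,\dots,a_k),\qquad1\le k\le K,\qquad\eta'\le a_1\le\dots\le a_k\le F'.$$
There are at most $F^K$ of them. For an independent uniform $V$, let $E_i=\{V\le\eta'/a_i\}$. The block $Y_1$ records $X$, and $Y_i$ records $\mathbf 1_{E_i}$ for $i\le k$. On $E_k$, the block $Y_k$ also contains $a_k$ fresh uniform bits. All other bits are zero. Then $h(P)\le K+\eta'\le\eta$.

Take any code with $T=|\mathcal X|$, and let $\mu$ be the law of its transcript, which is the same for every $x$. By Lemma 5, given $X=x$, the event $E_i$ coincides with an event $E_i^x$ determined by $C^i$. All the events $E_i^x$ thus live on one probability space. Set $a_0=\eta'$ and let $E_0^x$ be the sure event.

Given $X=x$ and $E_{i-1}$, the messages $C^{i-1}$ are independent of $V$ and of the fresh bits. Hence
$$\mu(E_i^x\mid C^{i-1})=a_{i-1}/a_i\quad\text{on }E_{i-1}^x.\tag{15}$$
Given $C^{k-1}$, at most $2^{a_k}/F$ values of $C_k$ have length at most $a_k-\log F$. By Lemma 5 again,
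$$\mu(|C_k|+\log F>a_k\mid C^{k-1})\ge(1-1/F)\,a_{k-1}/a_k\quad\text{on }E_{k-1}^x.\tag{16}$$

Let $G_i(t)=\mathbb P(\eta'\Xi_i>t)$. Then
$$G_i(t)=\mathbb E\min\{1,\eta'\Xi_{i-1}/t\}=\frac1t\int_0^tG_{i-1}(z)\,dz.\tag{17}$$
This is Hardy's averaging operator, familiar from martingale maximal inequalities [13]. For $i\ge1$, $G_i=1$ on $(0,\eta']$ and $tG_i(t)$ is nondecreasing. So, with $\bar t=\max\{\eta',\lceil t\rceil\}$ and $\gamma=\eta'/(\eta'+1)$, we have $G_i(\bar t)\ge\gamma G_i(t)$.

Fix $k$. For a suffix $\pi=(a_i,\dots,a_k)$, consider the sequences $x$ of length $k$ that end in $\pi$ and for which $E_{i-1}^x$ occurs. Let $A(\pi)$ be the largest $a_{i-1}$ among them, or zero if there are none. This is a function of $C^{i-1}$. We claim that
$$\mathbb EA(\pi)\ge\gamma^{i-1}a_iG_i(a_i).\tag{18}$$

For $i=1$ both sides equal $\eta'$. Assume (18) for $i$. Let $\pi=(a_{i+1},\dots,a_k)$ and $0<t\le a_{i+1}$. Given $C^{i-1}$, apply (15) to a sequence attaining $A(\bar t,\pi)$, if there is one. This yields
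$$\mu(A(\pi)\ge t)\ge\frac{\mathbb EA(\bar t,\pi)}{\bar t}\ge\gamma^{i-1}G_i(\bar t)\ge\gamma^iG_i(t).$$
Integrating over $t$ and using (17) proves (18) for $i+1$.

In the same way, (16) and (18), applied to the one-term suffix $(\bar t)$, give
$$\mu(|C_k|+\log F>t)\ge(1-1/F)\gamma^kG_k(t),\qquad0<t\le F'.$$
Therefore
$$\mathbb E|C_k|\ge\gamma^k\,\mathbb E\min\{F',\eta'\Xi_k\}-1-\log F.$$
Since $F'/F\ge\eta'/\eta$, summing over $k$ gives
$$\mathbb L^{\rm fix}(P,|\mathcal X|)-\log|\mathcal X|\ge\gamma^K\frac{\eta'}\eta\,\Phi-K(1+2\log F).$$
As $\Phi\ge K\eta$, both this bound and the achievability bound have relative error $O(K\log F/\eta)$. ∎
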